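# Efficient Inference for the Optimal Perishable Inventory Policy from Censored Sales, Uniformly in the Shelf Life

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager who is handed a recommended order quantity needs to know how far it may be from the best one. Nu, Qi, Girotra and Belavina gave a central limit theorem for a data-driven base-stock level, centered at the minimizer of an approximate cost. We prove a limit theorem for the exactly optimal, state-dependent policy. The system has first-in-first-out issuing, lost sales and zero lead time. Demand is i.i.d., with a continuous density that is positive on the relevant range. Past stock levels may be adaptive, but must have limiting frequencies and exceed the newsvendor quantile, by a fixed margin, a positive fraction of the time.

We show that the error of the policy computed from the Kaplan–Meier estimator is linear in the error of that estimator, up to a remainder $o_p(n^{-1/2})$. For a Lipschitz density the remainder is $O_p(n^{-3/4}\sqrt{\log n})$. The bound is uniform over all shelf lives, and over all states whose total stock is below both the true and the estimated newsvendor quantile. On states bounded away from this quantile, we obtain a functional central limit theorem, asymptotic efficiency, and confidence bands that remain valid however fast the shelf life grows with the sample size. The same conclusions hold for the exact best base-stock level and for the approximate one.

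## 1 Introduction

Kitchens, bakeries and grocers pay for every unit that spoils and for every customer they turn away. They must balance these costs using sales records, which understate demand whenever stock ran out. A recommendation computed from such records should carry an error bar. In the experiment of Nu et al. [1], participants who were shown one followed the recommendation more closely.

The optimal policy for a product with a shelf life of $m$ periods depends on an $(m-1)$-dimensional age profile [2][3]. Its monotonicity is understood through $L^\natural$-convexity [4][5], but it has no closed form. Much of the literature therefore studies base-stock policies [6][7][8], including how to learn them online [9].

Limit laws for estimated inventory policies are known for finite-horizon $(s,S)$ systems, where the state is scalar [10][11]. Recent work on censored data gives sample complexity bounds for newsvendor and nonperishable systems [12][13][14]. Chen, Isik and Milz [15] prove functional limit theorems for the value functions of discounted empirical dynamic programs, but do not treat the policies. The closest result is Theorem 1 of [1]. It asserts asymptotic normality of an estimated base-stock level for a fixed shelf life, given an initial block of uncensored data. Its target involves two approximations: the policy is restricted to be base-stock, and the outdating cost is replaced by a surrogate.

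We remove both approximations. Under Assumptions 1 and 2 below, our contributions are as follows.

**A limit theorem for the optimal policy.** We prove that the estimated order-up-to function is asymptotically Gaussian, as a process indexed by the states whose total stock is at most a fixed level below the newsvendor quantile. The theorem also covers the exact best base-stock level and the target of [1]. No uncensored period is needed.

**A remainder bound that does not depend on the shelf life.** For Lipschitz densities, the linearization error has the $n^{-3/4}$ order known for a single sample quantile [16][17], up to a logarithm, simultaneously for all $m$. The proof rests on a contraction property of the Bellman operator in a Lipschitz seminorm, with factor $p/(h+p)$ in every dimension. Propagating errors in derivatives, rather than values, is an idea used for scalar states in [18][13]. Second-order smoothness of value functions was studied in [19]; here we need bounds that are free of the dimension.

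**Efficiency and confidence bands.** No regular estimator has a smaller asymptotic variance. A resampling scheme gives simultaneous bands without estimating a density.

These guarantees are statistical. They do not reduce the cost of solving the dynamic program.

## 2 Data-Driven Replenishment Policies

**The Inventory System.** Fix unit holding, penalty and outdating costs $h,p,\theta>0$, and a shelf life $m\ge2$. The state $x$ lies in $\mathcal X=\{0\le x_1\le\dots\le x_{m-1}\}$, where $x_i$ is the stock with at most $i$ periods of life left. The manager raises total stock to $y\ge x_{m-1}$. This gives $z=(x,y)$ in the analogous cone $\mathcal Z\subset\mathbb R^m$. Demand $d$ is served from the oldest stock, and excess demand is lost. The cost is $h(y-d)^++p(d-y)^++\theta(x_1-d)^+$, and the next state is
$$\phi(z,d)=\big(z_{i+1}\vee d-z_1\vee d\big)_{i=1}^{m-1}.$$
The objective is long-run average cost. We write $\mathcal X_b$ and $\mathcal Z_b$ for the points whose last coordinate is at most $b$.

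Demands are i.i.d. with distribution function $F=1-\bar F$ and finite mean. Put $\beta=p/(h+p)$. For any distribution function $G$, let $q_G=\inf\{u:G(u)\ge\beta\}$, and write $q=q_F$.

**Assumption 1.** $F(0)=0$, and there are $0<a<B$ with $F(a)<p/(h+p+\theta)$ and $\beta<F(B)<1$. On $[0,B]$, $F$ has a continuous density $f$, and $f\ge\mu>0$ on $[a,B]$.

Let $\omega$ be a concave modulus of continuity of $f$ on $[0,B]$, chosen so that $\omega(t)\ge t$.

The data are stock levels $c_i\in(0,\infty]$ and sales $U_i=D_i\wedge c_i$, for $i\le n$. Each $c_i$ is chosen from earlier data and independent randomization. The rule may depend on $n$, but not on $F$.

**Assumption 2.** For each $u\in[0,B]$, $n^{-1}\#\{i:c_i>u\}$ converges in probability to a constant $r(u)$, and $r(B)>0$.

An uncensored block of positive limiting proportion, followed by a constant stock level, satisfies Assumption 2. Some coverage condition is unavoidable even for the newsvendor [12]. Our estimators do not use $a$, $B$ or $r$.

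### 2.1 Plug-In Policies: A Uniform Limit Theorem

For a demand law $G$ and a function $V$ on $\mathcal X$, define
$$L_G(y)=\int_0^y\{(h+p)G(u)-p\}\,du,\qquad K_V(z,d)=\theta(z_1-d)^++V(\phi(z,d)),$$
$$J_{G,V}(z)=L_G(z_m)+\int K_V(z,d)\,dG(d).$$
Up to the constant $p\,\mathbb ED$, $L_G$ is the expected holding and penalty cost. By Lemma 3, relative value iteration from zero converges to a solution of
$$\zeta_G+V_G(x)=\min_{x_{m-1}\le y\le q_G}J_{G,V_G}(x,y),\qquad x\in\mathcal X_{q_G}.\tag{1}$$
Let $y_G(x)$ be the smallest minimizer, and put $y_G(x)=x_{m-1}$ when $x_{m-1}>q_G$. The policy $y^*=y_F$ is optimal among all nonanticipating policies.

Let $W_G(S)$ be the long-run outdating per period under base-stock level $S$. Let $S_G$ and $\widetilde S_G$ be the smallest minimizers of
$$L_G(S)+\theta W_G(S)\qquad\text{and}\qquad L_G(S)+\frac\theta m\,\mathbb E_G(S-D_1-\dots-D_m)^+.\tag{2}$$
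Thus $S_F$ is the best base-stock level, and $\widetilde S_F$ is the target of [1], with the factor $\theta/m$ as in its Appendix B.

A *target* $\psi$ is one of the functionals $G\mapsto S_G$, $G\mapsto\widetilde S_G$ or $G\mapsto y_G(x)$. Let $\mathcal T(b)$ be the set of all targets, over **all** $m\ge2$ and all $x\in\mathcal X_b$.

We estimate $\psi(F)$ by $\psi(\hat F_n)$, where $\hat F_n$ is the Kaplan–Meier estimator, used for inventory control in [20]. With $\Delta_i=\mathbb I(U_i<c_i)$ and $Y(u)=\#\{i:U_i\ge u\}$, it is given by
$$\hat\Lambda(u)=\sum_{i:U_i\le u}\frac{\Delta_i}{Y(U_i)},\qquad 1-\hat F_n(u)=\prod_{v\le u}\big(1-\hat\Lambda\{v\}\big).$$
Unassigned mass is placed at $+\infty$. Write $\hat q=q_{\hat F_n}$. On the event $\hat q=\infty$, whose probability vanishes, the estimates may be defined arbitrarily.

To state the theorem, let $\mathbb B$ be a standard Brownian motion and put
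$$\mathbb G(u)=\bar F(u)\,\mathbb B\Big(\int_0^u\frac{f}{r\bar F^2}\Big).$$
For a bounded Borel function $g$, let $F_{n,g}$ have $1+g/\sqrt n$ times the hazard of $F$ on $[0,B]$, and the same hazard beyond $B$.

**Theorem 1 (Uniform Asymptotic Normality and Efficiency).** *Under Assumptions 1 and 2, there are signed measures $\nu_\psi$ on $[0,q]$, given by (17) and (23), with the following properties.*

*(a) The linearization error satisfies*
$$\sup_{\psi\in\mathcal T(q\wedge\hat q)}\Big|\psi(\hat F_n)-\psi(F)-\int(\hat F_n-F)\,d\nu_\psi\Big|=O_p\Big(n^{-3/4}\sqrt{\log n}+n^{-1/2}\omega(n^{-1/2})\Big).$$

*(b) For each $b<q$, the process $\sqrt n\{\psi(\hat F_n)-\psi(F)\}$ converges weakly in $\ell^\infty(\mathcal T(b))$ to the centered Gaussian process $\int\mathbb G\,d\nu_\psi$. Its variances*
$$\sigma_\psi^2=\int_0^q\frac{\varphi_\psi(u)^2f(u)}{r(u)\bar F(u)^2}\,du,\qquad\varphi_\psi(u)=\int_{[u,q]}\bar F\,d\nu_\psi,\tag{3}$$
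*are bounded above and away from zero, uniformly in the state and the shelf life.*

*(c) Fix $b<q$ and $\psi\in\mathcal T(b)$. Under every sequence $F_{n,g}$, we have $\sqrt n\{\psi(\hat F_n)-\psi(F_{n,g})\}\xrightarrow{d}\mathcal N(0,\sigma_\psi^2)$. Every sequence of estimators $\check\psi_n$ satisfies*
$$\sup_{\mathcal G\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{g\in\mathcal G}\ n\,\mathbb E_{F_{n,g}}\{\check\psi_n-\psi(F_{n,g})\}^2\ge\sigma_\psi^2.$$

For the optimal order-up-to level at $x$, the proof gives the explicit bound
$$\sigma_\psi\le\frac{h+p+\theta}{2h\,f(y^*(x))\sqrt{r(q)}}.\tag{4}$$

The theorem follows from a deterministic expansion (see Appendices A and B). Write $\operatorname{osc}(H;t)$ for the supremum of the changes of $H$ between points at distance at most $t$.

**Proposition 1 (Dimension-Free Expansion).** *Under Assumption 1 there are $C,\delta_0>0$, independent of $m$, such that the following holds. For $\psi\in\mathcal T(q)$, the measure $\nu_\psi$ has total variation at most $C$, and $\int uf(u)\,d\nu_\psi(u)\le-1/C$. If $G(0)=0$ and $\sup_{[0,B]}|G-F|\le\delta\le\delta_0$, then for all $\psi\in\mathcal T(q\wedge q_G)$,*
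$$\Big|\psi(G)-\psi(F)-\int(G-F)\,d\nu_\psi\Big|\le C\{\operatorname{osc}(G-F;\delta)+\delta\omega(\delta)\},\tag{5}$$
*where the oscillation is taken on $[0,B]$.*

**The target matters.** If $F(u)>0$ for all $u>0$ and $m>(1+p/h)^2$, then $S_F<\widetilde S_F$ (Appendix B.6). An interval that shrinks to $\widetilde S_F$ then misses even the best base-stock level with probability tending to one.

**The exponent $3/4$ is sharp.** Suppose there is no censoring, $f$ is smooth, and $F(u)=0$ for some $u>q/m$. Then $S_{\hat F_n}$ is eventually a sample quantile, whose remainder has exact order $n^{-3/4}$ in probability [17].

**The remaining states.** If $x_{m-1}\ge q\vee\hat q$, both the true and the estimated policy order nothing. If $x_{m-1}$ lies between $q$ and $\hat q$, so do both order-up-to levels, and the error is $O_p(n^{-1/2})$. We do not claim a normal limit at $x_{m-1}=q$.

### 2.2 Uncertainty Information: Simultaneous Confidence Bands

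We use multiplier resampling, in the spirit of [21]. Draw i.i.d. standard exponential variables $\xi_i$, independent of the data, and set
$$F_n^\#(u)=1-\exp\Big\{-\sum_{i:U_i\le u}\frac{\xi_i\Delta_i}{Y(U_i)}\Big\}.$$

**Corollary 1 (Confidence Bands).** *Let Assumptions 1 and 2 hold, and fix $b<q$ and $\alpha\in(0,1)$. Let $\mathcal A_n\subset\mathcal T(b)$ be any nonrandom, nonempty sets. Let $\hat t_n$ be the conditional $(1-\alpha)$-quantile of $\sup_{\psi\in\mathcal A_n}|\psi(F_n^\#)-\psi(\hat F_n)|$ given the data. Then*
$$\mathbb P\big(|\psi(\hat F_n)-\psi(F)|\le\hat t_n\ \text{ for all }\psi\in\mathcal A_n\big)\to1-\alpha.$$

A singleton $\mathcal A_n$ gives a confidence interval. Taking all states in $\mathcal X_b$ for a shelf life $m_n$ gives a band for the optimal policy, with no restriction on the growth of $m_n$.

## A Proof for Theorem 1 and Corollary 1

We combine Proposition 1 with the following lemma. For nonrandom stock levels its weak convergence statement is classical [22]. We include a proof because our levels are adaptive.

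On $[0,B]$, put $\Lambda=-\log\bar F$, $R=r\bar F$, $R_n=Y/n$, $\langle g,g'\rangle=\int_0^Bgg'r\,dF$, and
$$M_n(u)=n^{-1/2}\sum_{i=1}^n\{\Delta_i\mathbb I(U_i\le u)-\Lambda(u\wedge U_i)\}.$$

**Lemma 1.** *Uniformly on $[0,B]$,*
$$\sqrt n(\hat F_n-F)(u)=\bar F(u)\int_0^uR^{-1}\,dM_n+o_p(1),\tag{6}$$
*and this process converges weakly to $\mathbb G$. For fixed $A$, $\operatorname{osc}(\hat F_n-F;An^{-1/2})=O_p(n^{-3/4}\sqrt{\log n})$.*

*Proof.* For bounded $g$, the summands of $\sqrt n\int g\,dM_n$ are bounded martingale differences in $i$. Their conditional variances are $\int g(u)^2\mathbb I(c_i>u)\,dF(u)$. The martingale central limit theorem [23] gives $\int g\,dM_n\xrightarrow{d}\mathcal N(0,\langle g,g\rangle)$.

Rosenthal's inequality [23] gives, for $u<v$,
$$\mathbb E|M_n(v)-M_n(u)|^4\le C\{(v-u)^2+(v-u)/n\}.$$
By Kolmogorov's criterion, the linear interpolant of $M_n$ on the grid $\{jB/n\}$ is tight. Since $M_n(u)+C\sqrt n\,u$ is nondecreasing, $M_n$ differs from this interpolant by at most the largest one-cell increment plus $O(n^{-1/2})$. Hence $M_n$ converges weakly to a continuous Gaussian process. Freedman's inequality [24] and a union bound over pairs of grid points also give $\operatorname{osc}(M_n;An^{-1/2})=O_p(n^{-1/4}\sqrt{\log n})$.

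By the martingale law of large numbers, $R_n(u)\to R(u)$ in probability for almost every $u$, and $1/R_n(B)=O_p(1)$. The jumps of $\hat\Lambda$ on $[0,B]$ are at most $1/Y(B)$. Therefore
$$-\log(1-\hat F_n)=\hat\Lambda+O_p(1/n),\qquad\sqrt n(\hat\Lambda-\Lambda)(u)=\int_0^uR_n^{-1}\,dM_n.$$
As $1/R_n$ is monotone, integration by parts gives, for right-continuous $\chi$ of bounded variation,
$$\Big|\int_{(u,v]}R_n^{-1}\,d\chi\Big|\le\frac{2\operatorname{osc}(\chi;v-u)}{R_n(B)}.\tag{7}$$
The same holds for $R$. Taking $\chi=M_n$ yields $\hat F_n-F=\bar F(\hat\Lambda-\Lambda)+O_p(1/n)$ and the oscillation bound.

To replace $R_n$ by $R$, split $M_n$ into its linear interpolant on a fixed grid and a residual. The interpolant contributes $O_p(1)\int|R_n^{-1}-R^{-1}|\,du=o_p(1)$. By (7) and tightness, the contribution of the residual is arbitrarily small when the grid is fine. This proves (6), and weak convergence follows by continuous mapping. $\square$

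*Proof of Theorem 1.* For (a), apply Proposition 1 with $\delta=An^{-1/2}$ on the event $\sup_{[0,B]}|\hat F_n-F|\le\delta$. The probability of this event is close to one for large $A$.

For (b), note that $\hat q\to q$ in probability, and that $H\mapsto(\int H\,d\nu_\psi)_\psi$ is a bounded linear map into $\ell^\infty$. Weak convergence follows from (a) and Lemma 1. By Fubini's theorem,
$$\sqrt n\{\psi(\hat F_n)-\psi(F)\}=\int(\varphi_\psi/R)\,dM_n+o_p(1),\tag{8}$$
which gives (3).

Let $\mathcal M$ be the set of signed measures on $[0,q]$ with total variation at most $C$ and $\int uf\,d\nu\le-1/C$. It is weak-* compact and metrizable, and $\operatorname{Var}\int\mathbb G\,d\nu$ is continuous on it by dominated convergence. If this variance were zero, (3) would force $\nu$ to vanish on the open set $\{u\in(0,B):f(u)>0\}$. That is impossible in $\mathcal M$. The variances are therefore bounded above and away from zero.

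For (c), the stocking rule cancels from the likelihood ratio of $F_{n,g}$ to $F$. With $g=0$ beyond $B$, the log-likelihood ratio is
$$\sum_i\Big\{\Delta_i\log\Big(1+\frac{g(U_i)}{\sqrt n}\Big)-\frac1{\sqrt n}\int_0^{U_i\wedge B}g\,d\Lambda\Big\}=\int g\,dM_n-\tfrac12\langle g,g\rangle+o_p(1).$$
So the model is locally asymptotically normal. On $[0,B]$ we have $F_{n,g}(u)-F(u)=n^{-1/2}\bar F(u)\int_0^ug\,d\Lambda+O(1/n)$. Proposition 1 then gives
$$\sqrt n\{\psi(F_{n,g})-\psi(F)\}\to\int g\varphi_\psi\,d\Lambda=\langle g,\varphi_\psi/R\rangle.$$
The first claim follows from (8) and Le Cam's third lemma. In a locally asymptotically normal model, the squared norm of this derivative bounds below both the asymptotic variance of regular estimators and the local minimax risk [25, Theorems 3.11.2 and 3.11.5]. That squared norm is $\langle\varphi_\psi/R,\varphi_\psi/R\rangle=\sigma_\psi^2$. $\square$

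*Proof of Corollary 1.* Given the data, $\sqrt n\sum_{U_i\le u}(\xi_i-1)\Delta_i/Y(U_i)$ is a weighted partial-sum process of centered i.i.d. variables. Its weights are uniformly $O_p(n^{-1/2})$. By (7), its variance $\int_0^uR_n^{-1}d\hat\Lambda$ tends in probability to $\int_0^uR^{-1}d\Lambda$. By the invariance principle, $\sqrt n(F_n^\#-\hat F_n)$ converges weakly to $\mathbb G$, conditionally in probability.

Put $\mathsf N_n(H)=\sup_{\psi\in\mathcal A_n}|\int H\,d\nu_\psi|$, and apply Proposition 1 to both $F_n^\#$ and $\hat F_n$. Up to $o_p(n^{-1/2})$, the largest estimation error is $\mathsf N_n(\hat F_n-F)$, and its resampled version is $\mathsf N_n(F_n^\#-\hat F_n)$.

The seminorms $\mathsf N_n$ are uniformly Lipschitz. So every subsequence has a further subsequence along which they converge pointwise on $C[0,B]$ to a seminorm $\mathsf N$. Along it, both statistics, multiplied by $\sqrt n$, have the limit law $\mathsf N(\mathbb G)$.

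By compactness of $\mathcal M$, $\mathsf N(H)\ge|\int H\,d\nu|$ for some $\nu\in\mathcal M$. Thus $\mathsf N(\mathbb G)>0$ almost surely. A continuous seminorm of a centered Gaussian element can have an atom only at zero [26, Theorem 11.1]. The limit law is therefore continuous, and the coverage tends to $1-\alpha$. $\square$

## B Proof for Proposition 1

Constants $C$ and $O(\cdot)$ depend only on the costs and on the quantities in Assumption 1. They never depend on $m$, the state or $G$.

For a vector $v$, write $\max(0,v)=\max(0,v_1,v_2,\dots)$, and similarly for the minimum. We use the norm
$$\|v\|=\max(0,v)-\min(0,v).$$
Then $|v_i|\le\|v\|$ and $\|e_i\|=\|\mathbf 1\|=1$. When $z$ changes to $z'$, each $z_i\vee d$ moves by an amount between $\min(0,z'-z)$ and $\max(0,z'-z)$. Hence
$$\|\phi(z',d)-\phi(z,d)\|\le\|z'-z\|,\qquad\text{and}\quad\phi(z,d)=0\ \text{ for }d\ge z_m.\tag{9}$$

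Let $[\Psi]$ be the Lipschitz constant of $\Psi$ on $\mathcal X_q$ or $\mathcal Z_q$. Gradients and Hessians are normed as linear and quadratic forms on the unit ball. Smoothness on $\mathcal X_q$ or $\mathcal Z_q$ means smoothness up to the boundary.

In B.1 and B.2, $q$ may be any positive number, and $G,G'$ are arbitrary laws with $q_G=q_{G'}=q$.

### B.1 Structure of the Dynamic Program

A function $V$ is *$L^\natural$-convex* if $(s,u)\mapsto V(u-s\mathbf 1)$ is submodular on $\{s\le u_1\le u_2\le\cdots\}$. We use two facts about minimizing a submodular function on a sublattice over some of its variables [27, Sections 2.7–2.8]. The minimum is submodular in the remaining variables, and the smallest minimizer is nondecreasing in them.

Let $\mathcal V$ be the class of convex, $L^\natural$-convex functions on $\mathcal X$ that satisfy
$$V(x')-V(x)\le\theta\max(0,x'-x).\tag{10}$$
Define
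$$T_GV(x)=\min_{y\ge x_{m-1}}\Big\{L_G(y\wedge q)+\int K_V((x,y),d)\,dG(d)\Big\}.$$
The next lemma adapts the method of [4][5].

**Lemma 2.** *Let $V\in\mathcal V$.*

*(i) $K_V$ is convex and submodular in $(z,d)$, and satisfies (10) in $z$. Both $J_{G,V}$ and $J_{G,V}-L_G$ are convex and $L^\natural$-convex.*

*(ii) $T_GV\in\mathcal V$. On $\mathcal X_q$ it equals $\min_{y\ge x_{m-1}}J_{G,V}(x,y)$, and the smallest minimizer satisfies $y(x)\le q$ and $G(y(x))\ge p/(h+p+\theta)$.*

*(iii) The function $y$ is nondecreasing, and $x\mapsto(x,y(x))$ is an isometry from $\mathcal X_q$ into $\mathcal Z_q$. The same holds for the smallest minimizer of any convex combination of $J_{G,V}$ and $J_{G',V'}$, where $V'\in\mathcal V$.*

*Proof.* (i) For ordered $z$ and real $d$,
$$K_V(z,d)=\min\{\theta(s-d)+V(u-s\mathbf 1):\ s\ge z_1\vee d,\ \ u_i\ge z_{i+1},\ \ s\le u_1\le\dots\le u_{m-1}\}.$$
Indeed, the value $K_V$ is attained at $s_0=z_1\vee d$ and $u_i=z_{i+1}\vee d$. Any feasible point has $\phi(z,d)-(u-s\mathbf 1)\le(s-s_0)\mathbf 1$, so by (10) it does no better.

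The constraints define a convex sublattice in $(z,d,s,u)$, which gives convexity and submodularity. Adding $\max(0,z'-z)$ to every coordinate of $(s,u)$ gives (10). The identity $K_V(z-s\mathbf 1,d)=K_V(z,d+s)$ gives $L^\natural$-convexity. Finally, $L_G$ is convex.

(ii) The function $L_G(y\wedge q)$ is convex and nonincreasing, so $T_GV$ is convex and $L^\natural$-convex. If $y$ is feasible at $x$, then $y+\max(0,x'-x)$ is feasible at $x'$. This gives (10).

Both objectives are nondecreasing for $y\ge q$ and agree for $y\le q$. The right derivative of $J_{G,V}$ in $y$ is at most $(h+p+\theta)G(y)-p$, and it is nonnegative at $y(x)$.

(iii) By $L^\natural$-convexity, $(s,u)\mapsto s+y(u-s\mathbf 1)$ is nondecreasing. With $t=\max(0,x'-x)$ we have $(0,x')\le(t,x+t\mathbf 1)$, so $y(x')\le y(x)+t$. By symmetry,
$$\min(0,x'-x)\le y(x')-y(x)\le\max(0,x'-x).$$
The same argument applies to convex combinations. $\square$

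### B.2 A Contraction in the Lipschitz Seminorm

For a bounded Borel function $H$ on $[0,q]$, put
$$\Gamma_{H,V}(z)=(h+p)\int_0^{z_m}H(u)\,du-\int_0^qH(u)\,\partial_uK_V(z,u)\,du.$$
Integration by parts gives $J_{G,V}-J_{G',V}=\Gamma_{G-G',V}$ on $\mathcal Z_q$. Let $\kappa=(h+p+\theta)/(1-\beta)$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,q]$.

**Lemma 3.** *For $V,V'\in\mathcal V$, we have $[\Gamma_{H,V}]\le(h+p+\theta)\|H\|_\infty$ and*
$$[T_GV-T_{G'}V']\le[J_{G,V}-J_{G',V'}]\le(h+p+\theta)\|G-G'\|_\infty+\beta[V-V'].\tag{11}$$
*The iterates $V_k=T_G^k0-T_G^k0(0)$ converge in $[\cdot]$ to a solution $V_G\in\mathcal V$ of (1), and $y_G$ is average-cost optimal. With $J_G=J_{G,V_G}$,*
$$[V_G-V_{G'}]\le[J_G-J_{G'}]\le\kappa\|G-G'\|_\infty.$$
*If $G'$ is continuous on $[0,q]$, then on $\mathcal X_q$,*
$$(h+p)\,|G'(y_G(x))-G'(y_{G'}(x))|\le\kappa\|G-G'\|_\infty.\tag{12}$$

*Proof.* Suppose $z\le z'$. By submodularity, $K_V(z',d)-K_V(z,d)$ is nonincreasing in $d$. It is at most $\theta\max(0,z'-z)$ at $d=0$, and it vanishes at $d=q$. For general $z,z'$, passing through $z\vee z'$ shows that its total variation in $d$ is at most $\theta\|z'-z\|$. This bounds $[\Gamma_{H,V}]$. Together with (9) and $G(q-)\le\beta$, it gives the second inequality in (11).

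For the first, let $J^1=J_{G,V}$ and $J^0=J_{G',V'}$. Let $y^s(x)$ be the smallest minimizer of $(1-s)J^0+sJ^1$. The minimum value is concave and Lipschitz in $s$, with supergradient $(J^1-J^0)(x,y^s(x))$. Thus
$$T_GV(x)-T_{G'}V'(x)=\int_0^1(J^1-J^0)(x,y^s(x))\,ds.$$
By Lemma 2(iii), each integrand has Lipschitz constant at most $[J^1-J^0]$.

Convergence of $V_k$, equation (1) and the bound on $[J_G-J_{G'}]$ now follow from (11). The $V_k$ are $\theta$-Lipschitz on all of $\mathcal X$, so a subsequential limit extends $V_G$ to a member of $\mathcal V$.

Omit the constant $p\,\mathbb ED$ from the costs. Since $L_G(y)\ge L_G(y\wedge q)$, every policy has $k$-period cost at least $T_G^k0(x)\ge T_G^k0(0)$. By (1), $T_G^k0(0)/k\to\zeta_G$. The policy $y_G$ enters $\mathcal X_q$ within $m$ periods and stays there, so by (1) its average cost is $\zeta_G$.

For (12), let $y=y_G(x)$ and $y'=y_{G'}(x)$, and suppose $y>y'$. The left derivative of $J_{G'}(x,\cdot)$ at $y$ is at most $[J_G-J_{G'}]$, and its right derivative at $y'$ is nonnegative. Since $J_{G'}-L_{G'}$ is convex, the first exceeds the second by at least $(h+p)\{G'(y)-G'(y')\}$. The case $y<y'$ is symmetric. $\square$

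### B.3 Smoothness, Uniformly in the Shelf Life

From now on $q=q_F$, $V=V_F$ and $J=J_F$. For $d\notin\{z_1,\dots,z_m\}$, the Jacobian $P=P(z,d)$ of $\phi(\cdot,d)$ is
$$(Pw)_i=\mathbb I(d<z_{i+1})\,w_{i+1}-\mathbb I(d<z_1)\,w_1.$$
Let $\bar P$ be the same map with the first indicator replaced by $1$. Both have norm at most one.

Call a $C^1$ function *flat* if, for each $i\le m-1$, its $i$th partial derivative vanishes wherever the $i$th coordinate is zero. If $\Phi$ is flat on $\mathcal X_q$, then $\nabla\Phi(\phi)\cdot Pw=\nabla\Phi(\phi)\cdot\bar Pw$.

**Lemma 4.** *(i) Suppose $q_G=q$, $G(0)=0$, and $G$ is continuous on $[0,q]$. Then $V_G$ and $J_G$ are $C^1$ and flat, and $\nabla J_G(x,y_G(x))=(\nabla V_G(x),0)$ on $\mathcal X_q$.*

*(ii) $V$ and $J$ are $C^2$ with Hessians bounded by $C$, and $y^*$ is $C^1$. Each of $\nabla^2V$, $\nabla^2J$ and $\nabla y^*$ has oscillation at most $C\omega(t)$ at scale $t$. Put $Q(x)v=(v,\nabla y^*(x)\cdot v)$. At $z=(x,y^*(x))$,*
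$$\|Qv\|=\|v\|,\qquad\nabla^2J(z)[e_m,Qv]=0,\qquad\partial_{mm}J(z)\ge(h+p)f(y^*(x))\ge(h+p)\mu.$$

*Proof.* (i) We show by induction that $V_k$ is $C^1$ and that, with $x_0=0$,
$$\partial_iV_k(x)=0\quad\text{whenever }x_i=x_{i-1}.\tag{13}$$
This holds for $V_0=0$. Given it for $V_k$, the function $J_k=J_{G,V_k}$ is $C^1$, with
$$\begin{aligned}\partial_1J_k(z)&=G(z_1)\{\theta-\mathbf 1\cdot\nabla V_k(\phi(z,0))\},\\ \partial_iJ_k(z)&=\mathbb I(i=m)L_G'(z_m)+\int_0^q\partial_{i-1}V_k(\phi(z,d))\,dG(d),\qquad i\ge2.\end{aligned}\tag{14}$$
Here (13) allowed us to drop the indicator $\mathbb I(d<z_i)$. By (14), $J_k-L_G$ also has property (13). Hence
$$\partial_mJ_k(x,x_{m-1})=L_G'(x_{m-1})\le0\le\partial_mJ_k(x,q).$$
So $\partial_mJ_k$ vanishes at the smallest minimizer $y_k(x)$, even if that is an endpoint. Since $y_k$ is Lipschitz, $V_{k+1}$ is $C^1$ with gradient $\nabla_xJ_k(x,y_k(x))$, and it satisfies (13).

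The gradients converge uniformly by Lemma 3. Applying the same step to the limit proves (i).

(ii) Take $G=F$ and suppose $V_k$ is $C^2$. Differentiating (14) shows that $J_k$ is $C^2$, with
$$\begin{aligned}\nabla^2J_k(z)[w,w]={}&(h+p)f(z_m)w_m^2+f(z_1)\{\theta-\mathbf 1\cdot\nabla V_k(\phi(z,0))\}w_1^2\\&+\int_0^q\nabla^2V_k(\phi(z,d))[Pw,Pw]\,dF(d).\end{aligned}\tag{15}$$
Direct differentiation gives $[\bar Pw,Pw]$ in the integrand. This equals the displayed form because $\partial_iV_k(\phi(\cdot,d))$ vanishes near $z$ when $z_{i+1}<d$.

By Lemma 2(ii), $y_k\ge a$, so $\partial_{mm}J_k\ge(h+p)f(y_k)\ge(h+p)\mu$ at $z=(x,y_k(x))$. Expand the identity $\partial_mJ_k(x,y_k(x))=0$, using that $y_k$ is Lipschitz. This shows that $y_k$ is $C^1$, with $\partial_iy_k=-\partial_{im}J_k/\partial_{mm}J_k$. Thus $V_{k+1}$ is $C^2$, and for $\|v\|\le1$,
$$\nabla^2V_{k+1}(x)[v,v]=\min_{u:\ \|(v,u)\|\le1}\nabla^2J_k(z)[(v,u),(v,u)].\tag{16}$$
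Indeed, the unconstrained minimizer is $u=\nabla y_k\cdot v$, which is feasible by Lemma 2(iii).

*Size of the Hessians.* The expression in braces in (15) lies in $[0,\theta]$. So (15) and (16) bound all the Hessians by $A=\kappa\|f\|_\infty$. For $2\le i\le m-1$, take $v=e_i$ and $u=0$ in (16) to get $\partial_{ii}V_{k+1}\le\beta\sup\partial_{i-1,i-1}V_k$. Hence $\partial_{ii}V_k\le A\beta^{i-1}$. By convexity and the Cauchy–Schwarz inequality,
$$|\nabla^2V_k[e_i,v]|\le A\beta^{(i-1)/2}\|v\|.$$
This geometric decay is what removes the dependence on $m$ in the next step.

*Oscillation of the Hessians.* Let $\|z-z'\|\le t$ and $\|w\|\le1$. Let $I_i$ be the interval between $z_i$ and $z_i'$, which has probability at most $Ct$. Replacing $P(z,d)$ by $P(z',d)$ changes the integrand of (15) by at most
$$2A\Big\{\mathbb I(d\in I_1)+\sum_{i=1}^{m-1}\beta^{(i-1)/2}\,\mathbb I(d\in I_{i+1})\Big\}.$$
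This integrates to at most $Ct$. Using (9), (16) and Lemma 2(iii), we obtain
$$\operatorname{osc}(\nabla^2V_{k+1};t)\le\operatorname{osc}(\nabla^2J_k;t)\le C\omega(t)+\beta\operatorname{osc}(\nabla^2V_k;t).$$
All these oscillations are therefore at most $C\omega(t)$. By the Arzelà–Ascoli theorem, $V$ is $C^2$ and obeys the same bounds. One more application of the argument to $V$ gives the claims about $J$ and $y^*$. $\square$

### B.4 The Linearized Optimality Equation

For $\Psi\in C^1(\mathcal Z_q)$, put
$$\Psi^*(x)=\Psi(x,y^*(x)),\qquad\mathcal P\Psi(z)=\int\Psi^*(\phi(z,d))\,dF(d).$$
Then $\mathcal P\Psi$ is $C^1$ and $[\mathcal P\Psi]\le\beta[\Psi]$. For continuous $H$, the function
$$\Gamma_H(z):=\Gamma_{H,V}(z)=(h+p)\int_0^{z_m}H+\theta\int_0^{z_1}H+\int_{z_1}^qH(u)\,\mathbf 1\cdot\nabla V(\phi(z,u))\,du$$
is $C^1$. So the equation $\dot J_H=\Gamma_H+\mathcal P\dot J_H+\text{constant}$ has a $C^1$ solution, unique up to a constant, and $[\dot J_H]\le\kappa\|H\|_\infty$. For the target $G\mapsto y_G(x)$, define $\nu_\psi$ through the Riesz theorem by
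$$\int H\,d\nu_\psi=\dot y_H(x):=-\frac{\partial_m\dot J_H(x,y^*(x))}{\partial_{mm}J(x,y^*(x))}.\tag{17}$$
Its total variation is at most $(h+p+\theta)/\{hf(y^*(x))\}$. Since $\operatorname{Var}\mathbb G(u)\le1/\{4r(q)\}$ on $[0,q]$, this also proves (4).

**Lemma 5.** *(i) For $H_0(u)=uf(u)$, we have $-\dot y_{H_0}(x)=y^*(x)-\nabla y^*(x)\cdot x\ge1/C$.*

*(ii) If $H$ is $\ell$-Lipschitz and $H(0)=0$, then $\operatorname{osc}(\nabla\dot J_H;t)\le C\{\ell t+\|H\|_\infty\omega(t)\}$.*

*Proof.* (i) Let $k(z,d)=(h+p)(z_m-d)^+-pz_m+K_V(z,d)$. Then $J=\int k\,dF$ and $\Gamma_H=-\int_0^qH(u)\,\partial_uk(z,u)\,du$. The stage cost and $\phi$ are positively homogeneous in $(z,d)$, so
$$z\cdot\nabla_zk+d\,\partial_dk-k=\phi\cdot\nabla V(\phi)-V(\phi).$$
Integrate against $F$ and use Lemma 4(i). This shows that $z\cdot\nabla J-J$ solves the equation for $\dot J_{H_0}$. At $z=(x,y^*(x))$, its $m$th partial derivative is $\nabla^2J[e_m,z]=\partial_{mm}J\,(y^*-\nabla y^*\cdot x)$. This proves the identity.

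Next, $\nabla y^*\ge0$ and $x_i\le y^*$. Also, $L^\natural$-convexity gives $\nabla^2(J-L_F)[e_m,\mathbf 1]\ge0$. Hence
$$y^*-\nabla y^*\cdot x\ge y^*(1-\nabla y^*\cdot\mathbf 1)=y^*\,\frac{\nabla^2J[e_m,\mathbf 1]}{\partial_{mm}J}\ge\frac{a(h+p)\mu}{C}.$$

(ii) Integration by parts gives
$$\nabla\Gamma_H(z)\cdot w=(h+p)H(z_m)w_m+\theta H(z_1)w_1+\int_0^q\nabla V(\phi)\cdot Pw\,dH(d).$$
Since $Pe_i=0$ when $z_i=0$, the function $\Gamma_H$ is flat, and so is every $\mathcal P\Psi$. On the face $\{z_i=0\}$ with $i\le m-1$, we have $\partial_iJ=0$ and hence $\partial_{im}J=0$. Thus $y^*$ is flat, and $\Psi^*$ is flat whenever $\Psi$ is.

For flat $\Psi$ we may therefore use $\bar P$ in place of $P$ in both $\nabla\Gamma_H$ and $\nabla\mathcal P\Psi$. The maps $\bar P(z,d)$ and $\bar P(z',d)$ differ only when $d$ lies between $z_1$ and $z_1'$. Lemma 4 now gives
$$\operatorname{osc}(\nabla\Gamma_H;t)\le C\ell t,\qquad\operatorname{osc}(\nabla\mathcal P\Psi;t)\le\beta\operatorname{osc}(\nabla\Psi;t)+C[\Psi]\,\omega(t).$$
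Apply these bounds to $\Psi_{j+1}=\Gamma_H+\mathcal P\Psi_j$ with $\Psi_0=0$, for which $[\Psi_j]\le\kappa\|H\|_\infty$. Letting $j\to\infty$ proves (ii). $\square$

**Lemma 6.** *Suppose $q_G=q$, and $H=G-F$ is $\ell$-Lipschitz on $[0,q]$ with $H(0)=0$ and $\|H\|_\infty\le\delta$. For small $\delta$,*
$$|y_G-y^*-\dot y_H|\le C\delta\{\ell+\omega(\delta)\}\quad\text{on }\mathcal X_q.$$

*Proof.* Put $\varepsilon=\delta\{\ell+\omega(\delta)\}$, $\mathcal E=J_G-J-\dot J_H$ and $\mathcal E_0=V_G-V-\dot J_H^*$. Up to a constant,
$$\mathcal E(z)=\int\mathcal E_0(\phi(z,d))\,dF(d)+\int_0^q(V_G-V)(\phi(z,d))\,dH(d).$$
Therefore $[\mathcal E]\le\beta[\mathcal E_0]+\kappa q\delta\ell$.

Fix $x$, and let $z=(x,y^*(x))$, $z'=(x,y_G(x))$ and $s=y_G(x)-y^*(x)$. Both levels are at least $a$ by Lemma 2(ii), so (12) gives $|s|\le C\delta$. By Lemmas 4(ii) and 5(ii), for $\|w\|\le1$,
$$\{\nabla J_G(z')-\nabla J(z)\}\cdot w=s\,\nabla^2J(z)[e_m,w]+\nabla\dot J_H(z)\cdot w+\nabla\mathcal E(z')\cdot w+O(\varepsilon).$$

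First take $w=Q(x)v$. By Lemma 4(i), the left side is $\nabla(V_G-V)(x)\cdot v$. On the right, the first term vanishes and the second is $\nabla\dot J_H^*(x)\cdot v$. Thus $[\mathcal E_0]\le[\mathcal E]+C\varepsilon$. Since $\beta<1$, it follows that $[\mathcal E]\le C\varepsilon$.

Now take $w=e_m$. The left side is zero, so $s\,\partial_{mm}J(z)+\partial_m\dot J_H(z)=O(\varepsilon)$. Divide by $\partial_{mm}J(z)\ge(h+p)\mu$. $\square$

### B.5 General Perturbations: The Optimal Policy

Let $G$ be as in Proposition 1. Put $H=G-F$, $\rho=\operatorname{osc}(H;\delta)+\delta\omega(\delta)$ and $B'=(q+B)/2$. Note that $\delta^2\le\rho\le C\delta$. We use two reductions.

*Rescaling.* For $|\lambda-1|\le C\delta$, the law $G_\lambda(u)=G(\lambda u)$ satisfies
$$G_\lambda-F=H+(\lambda-1)H_0+O(\rho)\quad\text{on }[0,B'].\tag{18}$$
In particular, $G_\lambda-F$ is $O(\delta)$, and its oscillation at scale $\delta$ is $O(\rho)$.

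*Interpolation.* Let $G^\circ$ be the linear interpolant of $G_\lambda$ on a grid of $[0,q]$ or $[0,B']$, with cells of length between $\delta/2$ and $\delta$. Put $H^\circ=G^\circ-F$. Interpolating $F$ and $G_\lambda-F$ separately shows that
$$|G^\circ-G_\lambda|\le C\rho,\qquad H^\circ\text{ is }(C\rho/\delta)\text{-Lipschitz}.\tag{19}$$
These bounds persist if the value at the last node is changed by $O(\rho)$.

Take $\lambda=q_G/q$. This is allowed because $|q_G-q|\le\delta/\mu$, and it makes $q_{G_\lambda}=q$. Interpolate on $[0,q]$, with the last value set to $\beta$. This changes that value by at most the jump of $G_\lambda$ at $q$, which is at most $\rho$. Put $G^\circ=F$ beyond $q$. Then $q_{G^\circ}=q$.

On $\mathcal X_q$, both $y_{G_\lambda}$ and $y_{G^\circ}$ lie in $[a,q]$ and are within $C\delta$ of $y^*$. By (12), the values of $G^\circ$ at these two levels differ by $O(\rho)$. By (19), so do the values of $F$. Hence $|y_{G_\lambda}-y_{G^\circ}|\le C\rho$.

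Let $x\in\mathcal X_{q\wedge q_G}$. Both $x$ and $x'=x/\lambda$ lie in $\mathcal X_q$, and $\|x'-x\|\le C\delta$. A change of units and Lemma 6 give
$$y_G(x)=\lambda y_{G_\lambda}(x')=\lambda y^*(x')+\lambda\dot y_{H^\circ}(x')+O(\rho).$$
By Lemmas 4(ii) and 5,
$$\lambda y^*(x')=y^*(x)-(\lambda-1)\dot y_{H_0}(x)+O(\rho),\qquad\lambda\dot y_{H^\circ}(x')=\dot y_{H^\circ}(x)+O(\rho).$$
Finally, (18) and (19) give $H^\circ-(\lambda-1)H_0=H+O(\rho)$ on $[0,q]$. This proves (5) for the optimal policy.

### B.6 General Perturbations: The Base-Stock Levels

Start empty and use base-stock level $S$. Iterating $\phi$ gives the classical outdating recursion (see [6][7]). The amount outdated is $o_t=0$ for $t<m$, and afterwards
$$o_t=\Big(S-\sum_{j=t-m+1}^tD_j-\sum_{j=t-m+1}^{t-1}o_j\Big)^+.$$
So cumulative outdating satisfies $\Sigma_t=\max\{\Sigma_{t-1},\ \Sigma_{t-m}+S-\sum_{j=t-m+1}^tD_j\}$. By induction,
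$$\Sigma_t(S)=\max_\Pi\sum_{I\in\Pi}\Big(S-\sum_{j\in I}D_j\Big),\tag{20}$$
where $\Pi$ ranges over families of disjoint blocks of $m$ consecutive periods in $\{1,\dots,t\}$.

By superadditivity, $W_G(S)=\lim_t\mathbb E_G\Sigma_t(S)/t$ exists. It is convex in $S$, as in [9]. Every block of an optimal family has all its demands at most $S$, so $0\le W_G'(S+)\le G(S)$. Hence $S_G\in[a,q_G]$ for small $\delta$.

Let $\gamma_G$ be the right derivative of $L_G+\theta W_G$. A change of units gives $\gamma_G(\lambda S)=\gamma_{G_\lambda}(S)$.

*The effect of one demand.* Let $S<B'$ and take a two-sided demand sequence. Let $N$ be the maximal run of periods containing $0$ in which $D_j\le B'$ for all $j\ne0$. No optimal block contains a demand above $B'$, so (20) splits over such runs.

Let $\Theta(S)$ be the maximum (20) over $N$ with $D_0=0$, minus the same maximum with $D_0=\infty$. Then $0\le\Theta(S)\le S$, and $\Theta$ is piecewise linear with slopes bounded by $|N|$. At most one block covers period $0$. So, as a function of $D_0$, the maximum is a constant plus $(\Theta(S)-D_0)^+$.

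Let $G^0,G^1$ be close to $F$ on $[0,B']$, and let $\mathbb E_s$ refer to i.i.d. demands with law $(1-s)G^0+sG^1$. Under these laws, $|N|$ has a geometric tail, uniformly in $s$ and $m$. Differentiate $\mathbb E_s\Sigma_t$ in $s$, one coordinate at a time. The expected number of periods whose run reaches an end of $\{1,\dots,t\}$ is bounded. Dividing by $t$ and letting $t\to\infty$ gives
$$W_{G^1}(S)-W_{G^0}(S)=\int_0^1\mathbb E_s\int_0^{\Theta(S)}(G^1-G^0)(u)\,du\,ds.\tag{21}$$
In particular, $|\gamma_{G^1}-\gamma_{G^0}|\le C\sup_{[0,B']}|G^1-G^0|$ on $[0,B')$. Since $\gamma_F$ grows at rate at least $(h+p)\mu$ on $[a,B]$, we get $|S_G-S_F|\le C\delta$.

*Expansion.* Write $S=S_F$, and define a signed measure $\pi$ on $[0,S]$ by
$$\int\chi\,d\pi=(h+p)\chi(S)+\theta\,\mathbb E_F[\Theta'(S+)\chi(\Theta(S))].$$
Its total variation is at most $C$.

For $|\lambda-1|\le C\delta$, interpolate $G_\lambda$ on $[0,B']$, and differentiate (21) from the right with $G^0=F$ and $G^1=G^\circ$. This gives
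$$\gamma_{G^\circ}(S)-\gamma_F(S)=(h+p)H^\circ(S)+\theta\int_0^1\mathbb E_s[\Theta'(S+)H^\circ(\Theta(S))]\,ds.$$

We may replace $\mathbb E_s$ by $\mathbb E_0$ at a cost $O(\rho)$. To see this, merge all demands above $B'$ into one value. By (19), the one-period laws then differ by $O(\rho/\delta)$ in total variation. Let $\eta<1$ bound their masses on $[0,B']$. There are $k$ possible runs of length $k$. On each, the integrand is $O(k\delta)$ and depends on $k+1$ demands, of which $k-1$ lie in $[0,B']$. Changing their laws one at a time bounds the error by $C\rho\sum_kk^2(k+1)\eta^{k-2}=O(\rho)$.

Combining this with (18), (19) and the Lipschitz bound on $\gamma$ gives
$$\gamma_G(\lambda S)=\gamma_F(S)+\int H\,d\pi+(\lambda-1)\int H_0\,d\pi+O(\rho).\tag{22}$$
Take first $G=F$ and $\delta=|\lambda-1|$. Then (22) shows that $\gamma_F$ is differentiable at $S$. Hence $\gamma_F(S)=0$, and $\int H_0\,d\pi=S\gamma_F'(S)\ge a(h+p)\mu$.

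For general $G$, the function $\gamma_G$ changes sign at $S_G$. So (22) yields (5) with
$$\nu_\psi=-\frac{S\,\pi}{\int H_0\,d\pi}.\tag{23}$$
This measure has total variation at most $C$, and $\int H_0\,d\nu_\psi=-S\le-a$.

*The surrogate level.* The function $m^{-1}\mathbb E_G(S-D_1-\dots-D_m)^+$ is convex, scales in the same way, and has right derivative in $[0,G(S)]$. It satisfies (21) with $\Theta(S)=(S-D_1-\dots-D_{m-1})^+$. The error in replacing $\mathbb E_s$ by $\mathbb E_0$ is now at most $C\rho(m-1)\eta^{m-2}=O(\rho)$. The rest of the argument is unchanged, and gives (23) with this $\Theta$ and $S=\widetilde S_F$. This completes the proof of Proposition 1. $\square$

*Comparison of the two levels.* A block with total demand below $S$, flanked on both sides by demands above $S$, belongs to every optimal family in (20). So, for $S\le q$,
$$W_F'(S+)\ge(1-\beta)^2\,\mathbb P(D_1+\dots+D_m<S).$$
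Suppose $m>(1+p/h)^2$ and $F(u)>0$ for all $u>0$. At $S=\widetilde S_F$, the right side then strictly exceeds the surrogate derivative $m^{-1}\mathbb P(D_1+\dots+D_m<S)$. Hence $\gamma_F(\widetilde S_F)>0=\gamma_F(S_F)$, and so $S_F<\widetilde S_F$.
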